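# Extracted Rules Describe Exactly the Enumerable Classes of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule extraction tries to replace a neural network by finitely many statements about its inputs and outputs. Wurm proved that if-then rules with linear tests can single out only constant functions, and asked whether monotonicity rules change this. We determine exactly what the two kinds of rules express together when auxiliary inputs and outputs are allowed.

A class of functions computed by ReLU networks is described by a finite set of rules if and only if it is recursively enumerable. It is described with witnessing networks of polynomial size if and only if its membership problem is in $\Sigma_2^P$. At every fixed depth, the corresponding class is NP. One auxiliary input suffices for all three results. Rules whose conclusions are linear inequalities describe exactly the convex enumerable classes. As consequences, exhaustiveness is undecidable, and the shortest exhaustive set of rules for a function has the length of its Kolmogorov complexity, up to a constant factor.

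## I. Introduction

The weights of a trained neural network say little about its behaviour. Rule extraction aims at a more useful description, consisting of statements such as "on this region the output satisfies this condition" or "this output grows with these inputs". See [1] for a survey.

Wurm [13] began the complexity theoretic study of such rules. An ideal set of rules is correct, exhaustive, small and efficiently obtainable. He showed that checking correctness is co-NP-complete for ReLU networks, and later classified related properties in [14]. He also found a severe limitation: a finite set of propositional, oblique and MofN rules that determines a function can only determine a constant one [13, Theorem 4]. Monotonicity rules alone determine no function. His third open question asks whether the limitation persists when both kinds are combined.

Behind this lies the question of what rules can say about a network at all. We first show that the limitation disappears exactly when there are at least two inputs and two outputs. We then allow a network to carry auxiliary inputs and outputs, and call a network that obeys the rules a *witness* for the function on its original inputs and outputs. Our main result, Theorem 2, characterizes the classes of functions described in this way.

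| Witnesses | Describable classes |
|---|---|
| arbitrary size | recursively enumerable |
| polynomial size | $\Sigma_2^P$ |
| polynomial size, fixed depth | NP |

The first upper bound holds for every specification language with decidable verification, and the second for every language with verification in co-NP. Thus no such language describes more classes than these rules do.

Simulating a computation is not enough to prove this. A terminating computation produces finitely many numbers, whereas the rules have to fix a function on all of $\mathbb R^n$. We close the gap with convexity. One auxiliary input suffices to express that a piecewise linear function is convex, and such a function is determined by finitely many values of itself and of its recession function.

The statements are modelled on the theorems of Fagin [4] and Matiyasevich [9]. Obtaining finite descriptions through auxiliary symbols goes back to Kleene [7]. Tucker and Zucker [12] use this idea to specify computable real functions, in a language with natural numbers and nested terms. Rules have neither, and they have no multiplication. For neural networks, the closest work is that of Grohe, Standke, Steegmans and Van den Bussche [5], [6], who compare logics that see only the computed function with logics that see the graph of the network. For example, first-order logic over the real field with a symbol for $f$ cannot express $\int_0^1f=0$ [5, Theorem 6.1]. By Theorem 2, rules describe this class with shallow witnesses of polynomial size. We know of no earlier exact characterization for extracted rules.

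Section II fixes the definitions. Section III answers Wurm's question and develops the convexity argument. Section IV proves the main theorem and its consequences. Section V shows that either the auxiliary outputs or the Boolean structure of the conclusions can be given up. We end with further questions.

## II. Preliminaries and Definitions

Networks are feedforward and have rational weights, ReLU in the hidden layers and an affine output layer. The size $|N|$ is the bit length of $N$. Networks compute exactly the continuous functions with finitely many rational affine pieces [2], which we call *PL functions*. A set is *semilinear* if it is a Boolean combination of rational half-spaces. We write $\|\cdot\|$ for the maximum norm and $\mathbf e_i$ for the unit vectors. The dimensions $n,m\ge1$ are fixed, and constants may depend on them.

**Definition 1** ([13]). There are the following types of rules.

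i) An *oblique rule* states that $\varphi(x)\Rightarrow\psi(N(x))$ for all $x$, where the premise $\varphi$ and the conclusion $\psi$ are semilinear. It is *propositional* if only axis-parallel half-spaces occur.

ii) A *total monotonicity rule* $(A,i)$, with $A$ a rational matrix, states that $Ax\le Ay$ implies $N(x)_i\le N(y)_i$.

iii) A *monotonicity rule* $(A,i)$ states that if $Ax\le Ay$ and output $i$ is maximal among the outputs at $x$, then the same holds at $y$.

The MofN rules of [13] are equivalent to oblique rules, so they need no separate treatment. Our constructions use only i) and ii). Sets of rules are always finite.

A *model* of a set of rules is a PL function obeying it. Occasionally we also consider continuous models. The set is *consistent* if it has a model, and *exhaustive* if it has at most one. This is the sense of exhaustiveness used in Theorem 4 and Question 3 of [13].

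**Example 1.** If $A$ consists of the rows of $L$ and of $-L$, the total monotonicity rule $(A,i)$ says that $N(x)_i$ depends only on $Lx$. For $L=0$ it says that this output is constant.

**Definition 2.** Let $R$ be a set of rules for networks $\mathbb R^{n+d}\to\mathbb R^{m+k}$. The last $d$ inputs and the last $k$ outputs are *auxiliary*. The *visible part* of such a network $N'$ is
$$x\mapsto\big(N'(x,0)_1,\dots,N'(x,0)_m\big).$$
If $N'$ obeys $R$, it is a *witness* for its visible part. The set $R$ *describes* the class of all functions that have a witness. It does so *uniquely* if each of them is the visible part of only one model.

For a class $\mathcal C$ of PL functions $\mathbb R^n\to\mathbb R^m$, let $L(\mathcal C)$ be the set of networks that compute a member of $\mathcal C$. Let $L_\delta(\mathcal C)$ consist of those with at most $\delta$ hidden layers.

Whether a network obeys a set of rules is in co-NP [13, Theorem 1 and Proposition 1]. The same holds for equivalence of two networks, which is a rule about their difference.

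The *cells* of a network are obtained as follows. Start with the closed orthants. For each hidden layer in turn, cut every polyhedron obtained so far along the hyperplanes on which a non-constant pre-activation of that layer vanishes. The resulting closed polyhedra are full-dimensional, contain no lines and cover the input space. Each has a description of polynomial size, and the network is affine on it. At fixed depth and input dimension, all cells can be listed in polynomial time. Equivalence, and the verification of a fixed set of rules, are then in P, by linear programming on cells and pairs of cells.

## III. Determining Functions by Rules

We begin with Question 3 of [13].

**Theorem 1.** *A non-constant function $\mathbb R^n\to\mathbb R^m$ that is the only model of a set of rules exists if and only if $n,m\ge2$. More precisely:*

*a) For $n,m\ge2$, the map $x\mapsto(x_1,x_2,0,\dots,0)$ is the only continuous model of a set of rules.*

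*b) Suppose that $R$ concerns networks with one input in total, or that all its conclusions use only axis-parallel half-spaces. If $R$ describes a single function, that function is constant.*

*Proof.* a) Require the outputs after the second to vanish. By Example 1 we can require $N(x)_1=u(x_1)$ and $N(x)_2=v(x_2)$ for some continuous $u,v$. Add the rules
$$\begin{aligned}
x_2=x_1&\Rightarrow N(x)_2=N(x)_1,\\
x_2=x_1+1&\Rightarrow N(x)_2=N(x)_1+1,\\
x_2=2x_1&\Rightarrow N(x)_2=2N(x)_1.
\end{aligned}\tag{1}$$
They say that $u=v$, $u(s+1)=u(s)+1$ and $u(2s)=2u(s)$. Hence $u$ fixes $0$, all integers and all dyadic rationals. By continuity it is the identity.

b) Let $N'$ be a witness for a non-constant $f$. If there is one input, choose an interval on which $f$ is affine and non-constant and which contains no boundary point of a premise. Let $h\ne\mathrm{id}$ be an increasing PL bijection of $\mathbb R$ that is the identity outside this interval. It preserves all premises and all relations $Ax\le Ay$. So $N'\circ h$ obeys $R$ and has a different visible part.

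In the second case, choose the interval inside the range of a component of $f$, avoiding all thresholds in the conclusions. Apply $h$ to every output. This preserves the conclusions and all comparisons between output values, and it changes the visible part. The second case includes all networks with one output. ∎

The rules (1) make inputs available as outputs. This gives a convenient language. A *system* has finitely many unknowns, each of which is a constant, a function $u:\mathbb R\to\mathbb R$ or a function $g:\mathbb R^n\to\mathbb R$. Its variables are $(x,t)\in\mathbb R^{n+1}$, and we abbreviate $s=x_1$. Its *terms* are the variables, the unknown constants, and
$$u(t),\quad u(s),\quad u\big(\tfrac{s+t}2\big),\quad g(x),\quad g(x\pm t\mathbf e_i).$$
Its finitely many *conditions* are semilinear relations between terms, required for all $(x,t)$.

**Lemma 1.** *For every system there is a set of rules on $n+1$ inputs whose continuous models are exactly the maps $(x,t)\mapsto(\text{all terms})$ arising from continuous solutions. Such a map is PL if and only if the solution is.*

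*Proof.* Use one output for each term. Every term is a function of $L(x,t)$, for a linear map $L$ that is zero or surjective. By Example 1, require its output to factor through $L$. The factor is continuous, or PL, if the output is.

For each $g$, a rule with premise $t=0$ equates all outputs belonging to $g$. This makes their factors equal. For each $u$, use the premise $s=t$ in the same way. The rules (1) for the pairs $(x_i,t)$ force the outputs belonging to variables to equal those variables. Finally, each condition becomes the conclusion of a rule whose premise is always true. ∎

**Definition 3.** A *convex pair* $(G,K)$ consists of convex PL functions $\mathbb R^n\to\mathbb R$ such that, for all $x$,
$$K(2x)=2K(x),\qquad G(x)\le G(0)+K(x).$$

**Lemma 2.** *Among PL functions, being a convex pair is expressed by a system whose further unknowns are determined by the pair.*

*Proof.* Require
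$$G(x+t\mathbf e_i)+G(x-t\mathbf e_i)\ge2G(x)\qquad(1\le i\le n).$$
By continuity, $G$ is then convex on all axis-parallel lines. We recall the folklore argument that this implies convexity for PL functions. Take a hyperplane arrangement on whose regions $G$ is affine. Near a point lying on exactly one hyperplane $\{h=0\}$, we have $G=\ell+\alpha\,\mathrm{ReLU}(h)$ with $\ell$ affine. Some axis is transversal to this hyperplane, so $\alpha\ge0$. Hence $G$ is convex on every segment that avoids the intersections of two hyperplanes. Such segments are dense, so $G$ is convex. Treat $K$ likewise.

An unknown constant is set to $G(0)$ by a condition at $x=0$. For the doubling equation, put $K^0=K$ and introduce unknowns $K^1,\dots,K^n$ with
$$t=x_i\ \Rightarrow\ K^i(x)=K^{i-1}(x+t\mathbf e_i).$$
Then $K^n(x)=K(2x)$. Both requirements of Definition 3 are now conditions. ∎

The next lemma reduces a function on $\mathbb R^n$ to finitely many samples. The decomposition into convex functions is that of [15].

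**Lemma 3.** *From a network $N$ computing $f$, one can construct in polynomial time a network of the same depth that computes a tuple of convex pairs*
$$\Gamma_N=(G_1,K_1,\dots,G_{2m},K_{2m})\quad\text{with}\quad f_i=G_{2i-1}-G_{2i}.$$
*One can also compute a finite set $Q_N\subseteq\mathbb Q^n$ such that every tuple of convex pairs agreeing with $\Gamma_N$ on $Q_N$ equals $\Gamma_N$. Every point of $Q_N$ has size polynomial in $|N|$. At fixed depth, $Q_N$ is computable in polynomial time.*

*Proof.* We write every node value as a difference of convex functions, layer by layer. Inputs are linear, and an affine combination is handled by separating positive and negative weights. If a pre-activation is $z^+-z^-$, then
$$\mathrm{ReLU}(z^+-z^-)=\max(z^+,z^-)-z^-.$$
Both convex functions on the right are linear combinations of $\mathrm{ReLU}(z^+-z^-)$, $\mathrm{ReLU}(z^-)$ and $\mathrm{ReLU}(-z^-)$. Replacing each hidden node by these three gives a network for the $G_j$.

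Put $K_j(x)=\lim_{\lambda\to\infty}G_j(\lambda x)/\lambda$. This function is computed by the same network with all biases zero, and it is convex and positively homogeneous. Since $(G_j(\lambda x)-G_j(0))/\lambda$ is non-decreasing in $\lambda>0$, we have $G_j\le G_j(0)+K_j$.

Every cell of the network for $\Gamma_N$ has the form $P=\operatorname{conv}V+\operatorname{cone}W$, where $V$ consists of its vertices and $W$ of generators of its extreme rays. Let $Q_N$ contain, for each cell, the sets $V$ and $W$ and the interior point
$$p_P=\frac1{|V|}\sum_{v\in V}v+\sum_{w\in W}w.$$
As $n$ is fixed, Cramer's rule gives the bounds on size and time.

Now let $(G',K')$ be any convex pair. We have $K'(0)=0$, so $K'(\lambda x)/\lambda$ is non-decreasing in $\lambda>0$. It is invariant under doubling $\lambda$ and therefore constant. Thus $K'$ is positively homogeneous and subadditive. For $\lambda>1$, convexity gives
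$$G'\big((1-\tfrac1\lambda)v+w\big)\le(1-\tfrac1\lambda)G'(v)+\tfrac1\lambda G'(\lambda w)\le(1-\tfrac1\lambda)G'(v)+\tfrac1\lambda G'(0)+K'(w).$$
In the limit we obtain, for all $v,w\in\mathbb R^n$,
$$G'(v+w)\le G'(v)+K'(w).\tag{2}$$

Suppose that $(G',K')$ agrees with $(G_j,K_j)$ on $Q_N$. Let $\ell$ be the affine function equal to $G_j$ on a cell $P$. Since $G_j$ is Lipschitz, the linear part of $\ell$ takes the value $K_j(w)$ at each $w\in W$. By (2), convexity of $G'$ and sublinearity of $K'$, we get $G'\le\ell$ on $P$. The convex function $G'-\ell$ vanishes at the interior point $p_P$, so it vanishes on $P$. Hence $G'=G_j$. The same argument for the convex pairs $(K',K')$ and $(K_j,K_j)$ gives $K'=K_j$. ∎

## IV. Classes Described by Rules

We now let a computation supply the samples.

**Definition 4.** A *machine* has finitely many real registers, a semilinear set of accepting states, and a step map $T$. The state space is partitioned into finitely many semilinear sets, on each of which $T$ is affine with integer coefficients. On input $(e,a)$, the machine starts in the non-accepting state $(e,a,0,\dots,0)$ and runs until it accepts, if ever.

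Some registers form an output block $(D,X,Y)$, with $D\in\mathbb R$ and $X\in\mathbb R^n$. This block is zero at the start, at acceptance, and in at least one of any two consecutive states. When it is non-zero, it consists of integers with $D\ge1$, and the machine *emits* the sample $(X/D,Y/D)$.

Machines simulate Turing machines with polynomial overhead in the usual way, compare [8], [10]. One register holds the control state, and two natural numbers hold the halves of the tape. Moving the head requires doubling and halving. To halve $r$ with remainder, repeatedly find by doubling the largest $2^j\le r$ with $j\ge1$, subtract it, and add $2^{j-1}$ to the result. This takes $O(\log^2(r+2))$ steps. The same procedure decides whether a real register holds a natural number. Our machines begin with this test and accept only natural inputs.

**Lemma 4.** *For every machine $M$ with $Y\in\mathbb R^{4m}$ and every $e\in\mathbb N$ there is a set of rules $R_{M,e}$ with one auxiliary input and the following properties.*

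*a) Its models correspond bijectively to the pairs $(a,\Gamma)$ such that $M$ accepts $(e,a)$ and $\Gamma$ is a tuple of $2m$ convex pairs with $\Gamma(q)=y$ for every emitted sample $(q,y)$. The visible part is $f=(G_{2i-1}-G_{2i})_{i\le m}$.*

*b) Let $\tau$ be the running time. Let $r$ and $c$ interpolate the states of the run and the sequence $0,1,0,1,\dots$ linearly on $[0,\tau]$, extended constantly on both sides. Every output of the model is an input coordinate, one of $e,a,\tau$, or a component of $f,\Gamma,r,c$ composed with a fixed linear map.*

*c) The number $e$ occurs in only one rule, which states that a certain output equals $e$.*

*Proof.* We apply Lemma 1, listing the terms $f_i(x)$ first. The unknowns are $f,\Gamma,c,r$, the unknowns of Lemma 2, and constants $a$, $\tau$ and $e$. The value of the last constant is fixed by the rule in c). We require that $\Gamma$ consists of convex pairs, that $f_i=G_{2i-1}-G_{2i}$, and the following.

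1.) $\tau\ge1$, and $c,r$ are constant on $(-\infty,0]$ and on $[\tau,\infty)$.

2.) $c(t)=t$ on $[0,1]$, $\;c(t+1)=1-c(t)$ on $[0,\tau-1]$, and $c(\tau)\in\{0,1\}$.

3.) $r(0)=(e,a,0,\dots,0)$, and $r(\tau)$ is accepting.

4.) If $t\in[0,\tau-1]$ and $c(t)\in\{0,1\}$, then $r(t)$ is not accepting and $r(t+1)=T(r(t))$.

5.) If $s,t\in[0,\tau]$ and $|c(s)-c(t)|=|s-t|$, then $2r(\frac{s+t}2)=r(s)+r(t)$.

6.) If $D(t)=1$ and $x=X(t)$, then $\Gamma(x)=Y(t)$. Here $(D,X,Y)(t)$ is the output block of $r(t)$.

All of these are conditions of a system. Values at $t+1$, $0$ and $\tau$ are accessed under the hypotheses $s=t+1$, $t=0$ and $t=\tau$.

Condition 2 says that $c(t)=\operatorname{dist}(t,2\mathbb Z)$ on $[0,\tau]$ and that $\tau$ is an integer. Conditions 3 and 4 then say that $r(0),\dots,r(\tau)$ is the accepting run on $(e,a)$. The hypothesis of Condition 5 holds exactly when $s$ and $t$ lie in a common interval $[j,j+1]$. By continuity, that condition says that $r$ is affine on each such interval.

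Consequently, next to an emission the output block runs through the multiples $\theta(D,X,Y)$ of the emitted block, with $0\le\theta\le1$. Elsewhere it is zero. Its first entry is $1$ exactly for $\theta=1/D$. Thus Condition 6 says precisely that $\Gamma$ passes through the emitted samples. All unknowns are determined by $(a,\Gamma)$, and every pair as in a) gives a PL solution. ∎

Deep networks can store exponentially long runs. The proof combines bit extraction [3] with folding [11].

**Lemma 5.** *Suppose that a Boolean circuit of size $S$ computes $v:\{0,\dots,\tau\}\to\mathbb Z$ in binary. Then the linear interpolation of $v$, extended constantly on both sides, has a network of size polynomial in $S+\log\tau$.*

*Proof.* Treating positive and negative parts separately, we may assume $v\ge0$. Clamp the input $t$ to $[0,\tau]$. Put $b=\lceil\log_2(\tau+1)\rceil$ and $v(j)=v(\tau)$ for $j>\tau$. With $\Lambda(t)=\max(0,1-|t|)$, the interpolation is the sum over $\varrho\in\{0,1,2,3\}$ of
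$$V_\varrho(t)=\sum_{0\le i<2^b}v(4i+\varrho)\,\Lambda(t-4i-\varrho).$$

Fix $\varrho$. The functions $h_l(t)=\sum_{0\le i<2^l}\Lambda(t-4i-\varrho)$ satisfy
$$h_{l+1}(t)=h_l(\mu_l-|t-\mu_l|),\qquad\mu_l=\varrho+2^{l+2}-2.$$
So $h_b$ has a network of polynomial size.

On the support of the $i$-th hat, $y=(t-\varrho+1)/4$ lies in $[i,i+\frac12]$. For $l=b-1,\dots,0$, clamp $2(y-2^l)+1$ to $[0,1]$, and subtract $2^l$ times the result from $y$. On this support, the clamped values are the binary digits of $i$. Feed them into the circuit for $v(4i+\varrho)$, using $\min$, $\max$ and $z\mapsto1-z$ as gates. Its outputs $\beta_l(t)$ lie in $[0,1]$ for every $t$. On the support of the $i$-th hat they are the digits of $v(4i+\varrho)$. Therefore
$$V_\varrho(t)=\sum_l2^l\min\big(\beta_l(t),h_b(t)\big)$$
for all $t$, and the right side has a network of polynomial size. ∎

**Theorem 2.** *Let $\mathcal C$ be a class of PL functions $\mathbb R^n\to\mathbb R^m$.*

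*a) Some set of rules describes $\mathcal C$ if and only if $L(\mathcal C)$ is recursively enumerable. In that case $\mathcal C$ is described uniquely by a set depending only on $n,m$, together with one propositional rule.*

*b) Some set of rules describes $\mathcal C$ so that the function of every $N\in L(\mathcal C)$ has a witness of size polynomial in $|N|$ if and only if $L(\mathcal C)\in\Sigma_2^P$.*

*c) Let $\delta\ge1$, and let all members of $\mathcal C$ be computable with $\delta$ hidden layers. Some set of rules describes $\mathcal C$ so that the function of every $N\in L_\delta(\mathcal C)$ has a witness with $\delta$ hidden layers and size polynomial in $|N|$ if and only if $L_\delta(\mathcal C)\in\mathrm{NP}$.*

*In all three cases, one auxiliary input suffices.*

*Proof.* For necessity, guess a witness $N'$ for the given network $N$. Check that $N'$ obeys the rules and that its visible part is equivalent to $N$. By Section II, these checks are in co-NP, and in P at fixed depth. This gives the three upper bounds. For sufficiency, we construct machines for Lemma 4.

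a) Fix an optimal universal Turing machine $U$, whose output is read as a list of networks $\mathbb R^n\to\mathbb R^m$. If $e$ has binary expansion $1\pi$, the machine $M$ runs the program $\pi$ on $U$. It discards each printed network that is equivalent to an earlier one, and waits for the remaining network with number $a$, counting from zero. If this network $N$ appears, $M$ emits $(q,\Gamma_N(q))$ for all $q\in Q_N$ and accepts.

By Lemma 3, the only tuple of convex pairs through these samples is $\Gamma_N$. So $R_{M,e}$ has exactly one model for each function printed by $\pi$, and no others. Choose $\pi$ to enumerate $L(\mathcal C)$.

b) Write
$$N\in L(\mathcal C)\iff\exists y\,\forall z\ \Phi(N,y,z),$$
where $y,z$ are strings of a prescribed polynomial length and $\Phi$ is decidable in polynomial time. Take $e=0$, and let $a$ encode $(N,y)$. Malformed codes are never accepted.

The machine runs a loop over $j=0,\dots,2^b-1$. Here $b$ is polynomial in $|N|$, and $j$ is decoded as a pair $(z,q)$. The decoding is chosen so that every $z$ occurs, and so does every $q\in\mathbb Q^n$ within the size bound of Lemma 3. If $\Phi(N,y,z)$ fails, the machine enters an endless loop. Otherwise it emits $(q,\Gamma_N(q))$. After the last pass it accepts. Acceptance implies $N\in L(\mathcal C)$, and the samples force $\Gamma=\Gamma_N$. Conversely, every $N\in L(\mathcal C)$ is accepted with some $y$. Hence $R_{M,0}$ describes $\mathcal C$.

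To obtain small witnesses, we give all passes the same length. Before the loop, the machine computes a polynomial bound $w$ on the time needed for one pass. During a pass, every step also increments a timer. Having finished its work, the machine idles until the timer shows $w$. It then clears the timer and all working registers and increments $j$, in a single step.

The state at the start of pass $j$ now consists of $j$ and data computed before the loop. So the state of an accepting run at a time given in binary is computable in polynomial time: find the pass by division, and simulate at most $w+1$ steps. For fixed $a$, this gives circuits of polynomial size for the registers. By Lemma 5, $r$ and $c$ have networks of polynomial size. The numbers $a$ and $\tau$ have polynomial length, and $\Gamma_N$ has a network of polynomial size. Lemma 4 b) now gives the required witness.

c) Take $e=0$, and let $a$ encode a network $N$ together with a certificate for $N\in L_\delta(\mathcal C)$. The machine checks the certificate, emits $(q,\Gamma_N(q))$ for all $q\in Q_N$ and accepts. As before, $R_{M,0}$ describes $\mathcal C$.

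By Lemma 3, the running time is polynomial in $|N|$. So $r$ and $c$ are univariate PL functions with polynomially many breakpoints, at which they take integer values of polynomial length. They therefore have networks of polynomial size with one hidden layer. The network for $\Gamma_N$ has at most $\delta$ hidden layers. Pad all these networks using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, and place them side by side as in Lemma 4 b). ∎

By Theorem 1 b), the auxiliary input cannot be omitted for $n=1$.

Exhaustiveness was shown to be co-NP-hard in [13, Theorem 3]. For the full rule language we obtain its exact complexity.

**Corollary 1.** *Given a network and a set of rules that it obeys, deciding whether the set is exhaustive is complete for the complements of recursively enumerable sets. This holds already for two inputs and a fixed number of outputs.*

*Proof.* Two inequivalent networks obeying the rules certify that the set is not exhaustive. For hardness, let $n=m=1$. Consider a program that prints the zero network, simulates a given Turing machine, and prints the constant $1$ if that machine halts. The set of rules from Theorem 2 a) is consistent, so a network obeying it can be found by search. The set is exhaustive if and only if the Turing machine does not halt. ∎

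We can also say how small an exhaustive set can be. Let $\rho(f)$ be the least bit length of a consistent and exhaustive set of rules describing $\{f\}$. Let $\kappa(f)$ be the Kolmogorov complexity of $f$, that is, the least length of a program for $U$ that prints one network computing $f$ and halts.

**Corollary 2.** *For PL functions $f:\mathbb R^n\to\mathbb R^m$ the following hold.*

*1.) $\rho(f)=\Theta(\kappa(f)+1)$.*

*2.) From a network $N$ for $f$, a consistent and exhaustive set of length $O(|N|)$ describing $\{f\}$ is computable in polynomial time.*

*3.) There is no computable $\theta$ for which an algorithm always finds such a set of length at most $\theta(\rho(f))$.*

*Proof.* The proof of Theorem 2 a) turns a program $\pi$ for $f$ into such a set of length $O(|\pi|+1)$. This proves 2.) and the upper bound in 1.). Conversely, given the rules, one can search for a witness and print its visible part. So $\kappa(f)\le\rho(f)+O(1)$.

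For 3.), we may assume that $\theta$ is increasing. Given $l$, search for the first network on which the algorithm returns a set longer than $\theta(l)$. It exists because different functions need different sets. Its function satisfies $\rho(f)>l$ and $\kappa(f)=O(\log l)$. This contradicts 1.) for large $l$. ∎

Finite exact descriptions also exist for networks with any computable continuous activation, such as the sigmoid.

**Proposition 1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, and let its values at rational points be computable to any given precision. Then some set of rules with one auxiliary input has exactly one continuous model, and the visible part of this model is $f$.*

*Proof.* Take a machine that runs forever on input $(0,0)$. For all $q\in\mathbb Q^n$ and $j\in\mathbb N$, it emits a sample $(q,(y,2^{-j}))$ with $\|f(q)-y\|\le2^{-j}$. In the system of Lemma 4, omit $\Gamma$, $\tau$ and acceptance, put $e=a=0$, and require the recursions and Condition 5 on $[0,\infty)$. This determines $c$ and $r$. Write $Y=(Y',E)$ and replace the conclusion of Condition 6 by $\|f(x)-Y'(t)\|\le E(t)$. This determines the visible part on $\mathbb Q^n$, and hence everywhere. ∎

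## V. Restricted Types of Rules

The preceding construction uses many auxiliary outputs, and its conclusions contain disjunctions. With more auxiliary inputs, either feature can be removed. Both proofs move the state of the computation into the input space.

An *evaluator* has counters $c\in\mathbb N^k$, one of which holds a finite control state, and real registers $y\in\mathbb R^l$. A step replaces $(c,y)$ by $(c+v,\phi(y))$. Here $v\in\mathbb Z^k$, and $\phi$ is the identity or overwrites one register by the sum, difference or maximum of two registers. The pair $(v,\phi)$, and whether the evaluator halts, depend only on the control state and on which counters vanish. In particular, real registers are never tested.

**Lemma 6.** *Let $f^{(1)},f^{(2)},\dots$ be a computable sequence of PL functions of one format. There is an evaluator that, started with counters $c_a=(a,0,\dots,0)$ and registers $(z,0)$, where $a\ge1$ and $z=(x_0,x)$, halts with*
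$$D_a\cdot\big(x_0,\hat f^{(a)}(z)\big)$$
*in designated result registers. Here $D_a$ is a positive integer, and $\hat f^{(a)}$ is a positively homogeneous PL function with $\hat f^{(a)}(1,x)=f^{(a)}(x)$. The evaluator never changes $a$ or $z$, and one counter counts its steps.*

*Proof.* A convex PL function is the maximum of its affine pieces. By Lemma 3, every component of $f^{(a)}$ is therefore a difference of two maxima of affine forms. Multiplying their constant terms by $x_0$ defines $\hat f^{(a)}$. Let $D_a$ be a common denominator of all coefficients. A counter machine can compute the resulting integer coefficients from $a$ [10]. Evaluate the forms one after another by repeated addition and subtraction, keeping running maxima. This needs a fixed number of real registers. ∎

Below, the empty class is described by contradictory rules. Every other enumerable class is the range of a computable sequence $f^{(1)},f^{(2)},\dots$.

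**Theorem 3.** *Let $m\ge2$. Every class $\mathcal C$ with recursively enumerable $L(\mathcal C)$ is described by oblique rules and $m$ total monotonicity rules, without auxiliary outputs.*

For $m=1$ this fails by Theorem 1 b).

*Proof.* Consider finitely many unknown PL functions $g_j:\mathbb R^{d_j}\to\mathbb R$, the first $m$ of which are $f_1,\dots,f_m$. A *binary condition* has the form
$$(y,z)\in P\ \Rightarrow\ (g_i(y),g_j(z))\in P',$$
with $P,P'$ semilinear. We first express such conditions with $m$ outputs.

Let $E=\prod_j(\mathbb R\times\mathbb R^{d_j})$. Let $\iota_j(y)\in E$ have $(1,y)$ in block $j$ and zeros elsewhere. Every tuple $(g_j)$ has the form $(g\circ\iota_j)$ for a single PL function $g$, namely
$$g\big((u_j,y_j)_j\big)=\sum_j\big(g_j(y_j)+(u_j-1)g_j(0)\big).$$
Use inputs $(x,w_1,\dots,w_m)\in\mathbb R^n\times E^m$ and put $p_i=w_i+\iota_i(x)$. Require that output $i$ depends only on $p_i$, and that outputs $1$ and $i$ agree when $p_1=p_i$. The models are then exactly the maps $(g(p_1),\dots,g(p_m))$ with $g$ PL. Their visible part is $(g\circ\iota_1,\dots,g\circ\iota_m)$. A binary condition becomes an oblique rule, with a premise about $(p_1,p_2)$ and a conclusion about the first two outputs.

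Now apply Lemma 6 to the functions $(x,u)\mapsto f^{(a)}(x)-u$, where $u\in\mathbb R^m$. Let $\sigma(a,x,u)$ be the start state with $x_0=1$. Extend the step map to a map $T$ with semilinear graph on all real states, fixing the halting states. We use further unknowns $h_1,\dots,h_m,\eta,\gamma$ and the following binary conditions.

1.) $h_i(x,0)=f_i(x)$ and $h_i(x,t+1)=h_i(x,t)-1$.

2.) $\eta(0)=0$. If $\eta(t)=0$, then $\eta(t+\frac12)=1$ and $\eta(t+1)\in\{0,2\}$.

3.) If $\eta(a)=2$, then $\gamma(\sigma(a,x,u))=0$. For every state $\sigma$, if $\gamma(\sigma)=0$, then $\gamma(T\sigma)=0$.

4.) For every halting state $\sigma$ that stores $(x,u)$ and whose result for component $i$ is zero, $\gamma(\sigma)=0$ implies $h_i(x,u_i)=0$.

Take a solution. A continuous periodic function with finitely many affine pieces is constant, so Condition 1 gives $h_i(x,t)=f_i(x)-t$. The PL function $\eta$ cannot alternate between $0$ and $1$ forever, so $\eta(a)=2$ for some positive integer $a$. By Condition 3, $\gamma$ vanishes along every run for this $a$. Condition 4 with $u=f^{(a)}(x)$ gives $f(x)=f^{(a)}(x)$.

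Conversely, fix $a$ and put $f=f^{(a)}$ and $h_i(x,t)=f_i(x)-t$. Choose a PL function $\eta$ with zero set $\{0,\dots,a-1\}$ that equals $1$ at $\frac12,\dots,a-\frac12$ and equals $2$ exactly at $a$. The states in all runs for $a$ form a finite union of graphs of PL functions of $(x,u)$, one for each time step. Let $\gamma$ be the minimum of the vertical distances to these graphs, in the maximum norm. This is a PL function whose zero set is that union, and all conditions hold. ∎

Call a rule *linear* if it is a total monotonicity rule, or an oblique rule whose conclusion is one weak linear inequality.

**Theorem 4.** *A class $\mathcal C$ is described by a set of linear rules if and only if $L(\mathcal C)$ is recursively enumerable and $\mathcal C$ is closed under rational convex combinations.*

*Proof.* Linear rules are preserved by convex combinations of models. Together with Theorem 2 a), this proves necessity.

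Linear rules can impose any linear inequality between values of unknown PL functions, at arguments ranging over a semilinear set. To do so, give each occurrence of an unknown its own block of inputs and an output depending only on that block. Require outputs for the same unknown to agree when their blocks agree. The visible outputs are occurrences of $f_1,\dots,f_m$ with the block $x$.

Take the evaluator of Lemma 6, and write $y_{[0]},\dots,y_{[m]}$ for its result registers. We use unknowns $H,S,F$ with values in $\mathbb R^{m+1}$, and scalar unknowns $J,B$. The first three conditions concern integer counter vectors $c$, integers $a\ge1$, and real arguments with $\|y\|,\|z\|,|u|,|u'|\le1$.

1.) If the step at $c$ is $(v,\phi)$, then $H(c,y)=2H(c+v,\phi(y)/2)$.

2.) If $c$ is halting, then $H_i(c,y)=J(c,y_{[i]})$ for $0\le i\le m$, and
$$J(c,0)=0\le J(c,1),\qquad 2J\big(c,\tfrac{u+u'}2\big)=J(c,u)+J(c,u').$$

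3.) $S(a,z)=H(c_a,(z,0))+S(a+1,z)$ and $\|S(a,z)\|\le B(a)$.

The other two conditions concern arbitrary real arguments.

4.) $B(\frac12)=0$, and $0\le B(t+1)\le B(t)$ for $t\ge\frac12$.

5.) $F(z)=S(1,z)$ if $\|z\|\le1$. For all $z$ and $x$, we have $F(2z)=2F(z)$ and $F(1,x)=(1,f(x))$.

Integrality is not semilinear, so we express Conditions 1 to 3 with slack. Add an unknown $\gamma$ with $\gamma(0)=0$ and $0\le\gamma(t+1)\le\gamma(t)$ for $t\ge0$. It vanishes on $\mathbb N$. Write the conditions as inequalities $\ell\le0$. In Conditions 1 and 2, require
$$\ell\le\sum_j\gamma(c_j)$$
for all real $c$ with the relevant control state, in which the counters assumed to vanish are $0$ and the others are at least $1$. In Condition 3, require $\ell\le\gamma(a)$ for all real $a\ge1$. These are finitely many linear rules, and they imply the conditions at integer points.

Take a solution. Let $c$ be the halting counter vector of the run for $a$. By Condition 2, $J(c,u)=\mu_au$ on $[-1,1]$ for a rational $\mu_a\ge0$. Every $\phi$ is positively homogeneous, and $\phi/2$ preserves the unit cube. Following the run with Condition 1 therefore gives
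$$H(c_a,(z,0))=\mu_aD_a\big(x_0,\hat f^{(a)}(z)\big)\qquad(\|z\|\le1).$$
The PL function $B$ vanishes at $\frac12,\frac32,\dots$, and hence at all large arguments. By Condition 3, $S(1,z)$ is the sum of the displayed terms over a finite range of $a$ that does not depend on $z$. Condition 5 extends this formula to $F(z)$ for all $z$, and yields
$$\sum_a\mu_aD_a=1,\qquad f=\sum_a\mu_aD_af^{(a)}\in\mathcal C.$$

Conversely, fix $a^*$, and let $c^*$ be the halting counter vector of its run. Put $f=f^{(a^*)}$ and $F(z)=(x_0,\hat f^{(a^*)}(z))$. For integer $c$ and $a$, make the following choices.

- If the run from $c$ ends in $c^*$, let $H(c,y)$ be the result of the run from $(c,y)$, divided by $D_{a^*}$. Otherwise let $H(c,y)=0$.
- Let $J(c^*,u)=u/D_{a^*}$, and $J(c,u)=0$ for $c\ne c^*$.
- Let $S(a,z)=F(z)$ for $1\le a\le a^*$, and $S(a,z)=0$ otherwise.

Since steps are counted, only finitely many $c$ lead to $c^*$. Let the integer $b$ bound all these functions on the unit cubes, and put
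$$B(t)=b\sum_{j=1}^{a^*}\max(0,1-2|t-j|).$$
Since $a$ never changes, $c_a$ leads to $c^*$ only for $a=a^*$. Conditions 1 to 5 now hold in their original form.

Extend $H$ to real $c$ by summing, over all integer $c'$, the vectors $H(c',y)$ clamped componentwise to absolute value at most $b\max(0,1-\|c-c'\|)$. This is a PL function, and it has the prescribed values for integer $c$ and $\|y\|\le1$. Extend $J$ and $S$ in the same way.

Every expression $\ell$ is now Lipschitz and is non-positive at the relevant integer points. It vanishes when $\|c\|$, respectively $a$, exceeds some integer $A$. Rounding $c$ or $a$ preserves the range in which the inequality is required. So all inequalities with slack hold if $\gamma$ is a sufficiently large integer multiple of $\operatorname{dist}(t,\mathbb Z)$ on $[0,A]$ and zero elsewhere. ∎

## VI. Conclusion and Further Questions

Neither if-then rules nor monotonicity rules can determine a non-constant network on their own. Together, and with auxiliary inputs and outputs, they describe every enumerable class, and witnesses of polynomial size capture $\Sigma_2^P$ and, at fixed depth, NP. In this setting, correct, exhaustive and short sets of rules can be extracted efficiently, while the shortest ones cannot even be approximated. The sets we construct encode programs, so these formal criteria do not by themselves make a set of rules understandable. The following questions remain open.

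1.) Which networks are the only model of a set of rules without any auxiliary inputs or outputs? Is this property decidable?

2.) Is the auxiliary input in Theorem 2 necessary for $n\ge2$?

3.) Is there a natural restriction on rules that captures P at fixed depth?
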